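# Small low-latency virtual backbones for any number of node failures in undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A virtual backbone of a wireless network should be small, should deliver messages quickly, and should continue to do so when nodes fail. Validi and Buchanan capture these requirements with the $r$-robust latency-$s$ connected dominating set (CDS), and show that even recognizing one is coNP-complete. We give a polylogarithmic bicriteria approximation for their problem in undirected graphs with hop-based distances. For every $r$, it finds in deterministic polynomial time an $r$-robust backbone of latency $O(s\log n\log\log n)$ whose size is within a factor $O(\log n\log(r+1))$ of the optimum for latency $s$. The number of failures tolerated is not relaxed. Even with no latency requirement, the best previous size guarantee we know of was $O(r\log n)$. The result follows from a structural theorem: in a feasible instance, any set that dominates every vertex $r$ times extends to such a backbone while growing by a factor of only $O(\log(r+1))$. In unit disk graphs given with coordinates, we obtain latency $2s+3$ and a randomized constant-factor size guarantee that is independent of $r$.

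**Keywords:** connected dominating set; latency; fault diameter; bicriteria approximation; length-bounded cut; fault-tolerant spanner; unit disk graph

## 1 Introduction

In a wireless network, messages between distant nodes are forwarded by a designated set of nodes, called a virtual backbone. A backbone that is merely connected may force long routes. One that has short routes may lose them after a single failure, even if it stays connected. Validi and Buchanan (2019) address both concerns with the following definitions. We state them for undirected graphs with hop-based distances, which is the setting of this paper.

**Definition 1** (latency-$s$ CDS)**.** *A set $D\subseteq V$ is a latency-$s$ CDS of $G=(V,E)$ if any two vertices of $G$ are joined by a path that has at most $s$ edges and no interior vertex outside $D$.*

**Definition 2** ($r$-robust latency-$s$ CDS)**.** *A latency-$s$ CDS $D$ is $r$-robust if $D\setminus F$ is a latency-$s$ CDS of $G$ whenever $F\subseteq D$ and $|F|<r$.*

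**Problem:** The minimum $r$-robust latency-$s$ CDS problem.
**Input:** An undirected graph $G$ on $n$ vertices and positive integers $r$ and $s$.
**Output:** An $r$-robust latency-$s$ CDS of minimum size OPT, if there is one.

Two features make this problem hard to approach. First, testing a proposed solution is coNP-complete for each $s\ge5$ when $r$ is part of the input (Validi and Buchanan, 2019). Second, a solution need not contain $r$ disjoint short paths between a given pair of vertices, because Menger's theorem fails for paths of bounded length (Lovász et al., 1978). So the usual flow formulations are not relaxations of the problem.

We show that small solutions with somewhat larger latency can nevertheless be built efficiently. Two parameters govern the result. A set $T$ is *$r$-tuple dominating* if every closed neighborhood contains at least $r$ of its vertices, and $\gamma_r(G)$ is the smallest size of such a set. The *fault diameter* is
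$$\operatorname{diam}_r(G):=\max\{\operatorname{diam}(G-F)\mid F\subseteq V,\ |F|<r\}.$$
A feasible instance on a graph that is not complete has $\gamma_r(G)\le\mathrm{OPT}$ and $\operatorname{diam}_r(G)\le s$ (Lemma 1). Our main theorem says that a single backbone comes close to both lower bounds.

**Theorem 1.** *Let $G$ be an undirected graph with hop-based distances and $\operatorname{diam}_r(G)\le s$. Given an $r$-tuple dominating set $T$ and an integer $1\le t\le\lceil\log_2n\rceil$, one can find, in deterministic time polynomial in $n$, an $r$-robust latency-$s'$ CDS $D\supseteq T$ with*
$$|D|=O\big(|T|^{1+1/t}\log(r+1)\big)\qquad\text{and}\qquad s'=O(s\,t\log\log n).$$

For $t=\lceil\log_2n\rceil$, this shows that a backbone with $O(\gamma_r(G)\log(r+1))$ vertices and latency $O(s\log n\log\log n)$ always exists. It also gives an approximation algorithm.

**Corollary 1** (Bicriteria approximation)**.** *Given a feasible undirected, hop-based instance, a deterministic polynomial-time algorithm finds an $r$-robust latency-$O(s\log n\log\log n)$ CDS of size $O(\log n\log(r+1))\cdot\mathrm{OPT}$.*

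In unit disk graphs, the standard model of a network with a common transmission range, all of the logarithms disappear.

**Theorem 2.** *Let $G$ be a unit disk graph, given with coordinates, with hop-based distances and $\operatorname{diam}_r(G)\le s$. Any $r$-tuple dominating set $T$ can be extended in polynomial time to an $r$-robust latency-$(2s+3)$ CDS of size $O(|T|)$. Consequently, for feasible instances, a randomized polynomial-time algorithm finds such a CDS of expected size $O(\mathrm{OPT})$.*

All hidden constants, including the exponents in the running times, are absolute.

### 1.1 Previous Work

Validi and Buchanan (2019) solve the problem by branch-and-cut and prove logarithmic hardness of approximation. They also exhibit graphs in which latency $s+1$ needs at most $s$ backbone vertices while latency $s$ needs $\Omega(n)$. Some slack in the latency is therefore necessary for any bound in terms of $\gamma_r(G)$. Kuo (2017) proves much stronger hardness for a related problem with a separate routing bound for each pair. We know of no previous approximation guarantee for the robust problem with general $r$.

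*Fault tolerance alone.* Without a latency bound, the problem is essentially that of finding a minimum $r$-connected $r$-dominating set. The best published ratios we know of are $O(r\log n)$ in general graphs (Zhang et al., 2018; Nutov, 2022) and $O(\sqrt r\log^2r)$ in unit disk graphs (Nutov, 2022). Corollary 1 and Theorem 2 improve on these while also controlling the latency. A ratio of $o(\log n)$ is NP-hard to achieve in general graphs already for $r=1$ (Guha and Khuller, 1998; Raz and Safra, 1997).

*Latency in the intact network.* For $r=1$, a dominating set of a connected graph can be made connected by tripling its size (Duchet and Meyniel, 1982). Connecting it along a sparse spanner also preserves distances up to a factor $O(\log n)$ (Dubhashi et al., 2005). Li et al. (2007) and Zhang et al. (2008) trade the size of a backbone against the diameter of the subgraph it induces, the latter for fault-tolerant backbones.

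*Latency under failures.* Chekuri and Jain (2024) study hop-constrained design with edge costs and $r-1$ edge failures. For a single source, they obtain cost factor $O(r^3\log^6n)$ and hop factor $O(r^r\log^3n)$ in time $n^{O(r)}$. A recent preprint (arXiv:2612.11460) improves the logarithmic factors. Since these problems have costs, they are not comparable with ours.

Fault-tolerant spanners preserve distances under failures with few *edges* (Chechik et al., 2010; Bodwin and Patel, 2019; Parter et al., 2026). Under vertex failures, their size must grow polynomially with the number of failures (Bodwin et al., 2018). Proposition 1 shows that the analogous guarantee for backbones costs a factor $\Omega(r)$.

*Borrowed ideas.* Our algorithms follow the greedy spanner paradigm of Althöfer et al. (1993). Like Dinitz and Robelle (2020), we replace its intractable fault-tolerant test by a tractable relaxation. Successive disjoint layers appear in Chechik et al. (2010). Our counting argument descends from the use of minimal dense subgraphs by Mader (1972) and by Komlós and Szemerédi (1996). Growing a ball of random radius is a standard way to round a fractional cut, cf. Leighton and Rao (1999).

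### 1.2 Notation and Terminology

Throughout, $G=(V,E)$ is simple and undirected, and $n=|V|\ge4$. We assume that $G$ is not complete, since a complete graph needs no backbone. The open and closed neighborhoods of $v$ are $N(v)$ and $N[v]$. The subgraph induced by $S$ is $G[S]$, and $G-F:=G[V\setminus F]$. The distance $\operatorname{dist}_G(a,b)$ counts edges and is infinite when there is no path.

### 1.3 Our Contributions

In Section 2, we show that comparing the backbone with the whole network under the *same* failures is too expensive. We instead compare them under two different failure sets, where the set in the whole network is no larger.

In Section 3, we prove the main technical lemma. It finds short, failure-resistant paths in any sufficiently long list of large sets. The length required does not depend on the number of failures.

In Section 4, we use this lemma to analyze two greedy procedures, which together prove Theorem 1 and Corollary 1.

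In Section 5, we treat unit disk graphs, and in Section 6 we discuss open problems.

## 2 The Exchange of Failures

In this section, we reduce the design problem to a statement about distances between vertices of $T$. We begin with the two lower bounds.

**Lemma 1.** *If $D$ is an $r$-robust latency-$s$ CDS of $G$, then $D$ is $r$-tuple dominating and $\operatorname{diam}_r(G)\le s$.*

*Proof.* Suppose that $F:=N[v]\cap D$ has fewer than $r$ vertices. If $v$ has a non-neighbor, then no path to it has its interior in $D\setminus F$. Otherwise $D\setminus F$ is empty and cannot serve any nonadjacent pair. Both cases contradict robustness.

For the second claim, let $|F|<r$ and $a,b\notin F$. The short $a$-$b$ path with interior in $D\setminus F$ lies in $G-F$. □

### 2.1 The Cost of Matching Every Failure Set

A natural plan is to extend $T$ to a set $D$ such that $G[D\setminus F]$ approximates the distances of $G-F$ for every $F$. This loses a factor $\Omega(r)$, however much stretch is allowed.

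**Proposition 1.** *For every $r$, there is a graph with an $r$-tuple dominating set $T$ of size $2r$ that has the following property. Let $D\supseteq T$. Suppose that, for every $F\subseteq D$ with $|F|<r$, vertices of $T\setminus F$ that are connected in $G-F$ are connected in $G[D\setminus F]$. Then $|D|\ge r^2/4$.*

*Proof.* Let $T$ consist of two disjoint $r$-cliques $A$ and $B$, and let $m=\lceil r/2\rceil$. Add vertices $u_1,\dots,u_m$, each adjacent to all of $A$. For each $i$, add a set $L_i$ of $r$ new vertices, each adjacent to $u_i$ and to all of $B$.

Suppose that $|D\cap L_i|\le r-m$. Let $F$ consist of $D\cap L_i$ and those $u_j\in D$ with $j\ne i$. Then $|F|<r$, and $F$ separates $A$ from $B$ in $G[D]$ but not in $G$. Hence $|D|\ge m(r-m+1)\ge r^2/4$. □

### 2.2 Proxies

In this example, failing vertices of $L_i$ does no more harm than failing $u_i$. A bound on the fault diameter already accounts for the failure of $u_i$. This suggests that we should be allowed to exchange one failure set for another.

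**Definition 3** (proxy)**.** *A set $D\supseteq T$ is an $(r,\lambda)$-proxy for $T$ if, for every $F\subseteq D$ with $|F|<r$, there is a set $F'\subseteq V$ such that:*

1. *$F\cap T\subseteq F'$ and $|F'|\le|F|$; and*
2. *$\operatorname{dist}_{G[D\setminus F]}(a,b)\le\lambda\operatorname{dist}_{G-F'}(a,b)$ for all $a,b\in T\setminus F'$.*

**Lemma 2.** *If $T$ is $r$-tuple dominating and $\operatorname{diam}_r(G)\le s$, then every $(r,\lambda)$-proxy for $T$ is an $r$-robust latency-$(\lambda s+2)$ CDS.*

*Proof.* Take $F$ and $F'$ as in Definition 3, and let $a,b\in V$. Since $|F'|<r$, there are vertices $a'\in N[a]$ and $b'\in N[b]$ in $T\setminus F'$. Their distance is at most $s$ in $G-F'$, and hence at most $\lambda s$ in $G[D\setminus F]$. Adding at most one hop at each end gives an $a$-$b$ walk with interior in $D\setminus F$. This walk contains the required path. □

## 3 Short Paths in Long Lists of Relays

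This section concerns an abstract setting. There is a set $W$ of at most $n$ *terminals* and an ordered list $H$ of *relays*. Each relay $h$ has a set $X_h\subseteq W$. The *incidence graph* has node set $W\cup H$ and joins each $h$ to the members of $X_h$.

Fix an integer $1\le t\le3\lceil\log_2n\rceil$ and put $p:=1+1/t$. Let $K$ be the smallest positive integer satisfying
$$K>3+(t+1)\log_2\big(8(t+1)K\big)+2(t+1)\ln\log_2n.\tag{1}$$
Then $K=O(t\log\log n)$.

### 3.1 Linked Sets

For $P,Q\subseteq W$, a *short $P$-$Q$ path* is a path from $P$ to $Q$ in the incidence graph that contains at most $2K$ relays. A single terminal of $P\cap Q$ counts as such a path.

**Definition 4** ($k$-linked)**.** *Sets $P,Q\subseteq W$ are $k$-linked by $H$ if no weighting $y:W\cup H\to\mathbb R_{\ge0}$ of total weight at most $k-1$ gives every short $P$-$Q$ path weight at least one. The weight of a path includes its ends.*

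We use three properties of this definition.

- If $P$ and $Q$ are $k$-linked, then some short $P$-$Q$ path survives the deletion of any $k-1$ or fewer nodes. To see this, let $y$ be the indicator vector of the deleted nodes.
- Enlarging $P$, $Q$ or $H$ preserves linkedness.
- Linkedness can be tested in polynomial time. Minimizing the total weight is a linear program, and its separation problem is a hop-bounded shortest path problem (Grötschel et al., 1993).

**Lemma 3** (Long lists)**.** *Let $k\ge1$ and $\sigma\ge0$ be integers. Suppose that each relay $h$ has $|X_h|\ge k+\sigma$ and a set $R_h\subseteq X_h$ of marked terminals. If $|H|>4|W|^p$, then there are a relay $h^*$, a set $J$ of relays that precede $h^*$, and a set $Z\subseteq W$ such that:*

1. *$R_h\subseteq Z$ and $|X_h\cap Z|\ge k$ for every $h\in J\cup\{h^*\}$;*
2. *each $a\in R_{h^*}$ lies in $R_h$ for some $h\in J$, or lies in $X_h$ for more than $2\sigma$ relays $h\in J$;*
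3. *any two subsets of $Z$ of size at least $k$ are $k$-linked by $J$.*

The threshold $4|W|^p$ involves neither $k$ nor $\sigma$. The proof occupies the next two subsections.

### 3.2 A Minimal Dense Set

For $S\subseteq W$, define the *excess* $\operatorname{ex}(S):=|S|-k+1$. Let
$$\mu_h(S):=\begin{cases}\min\left\{1,\dfrac{|X_h\cap S|-k+1}{\sigma+1}\right\}&\text{if }R_h\subseteq S\text{ and }|X_h\cap S|\ge k,\\[2mm]0&\text{otherwise,}\end{cases}$$
and let $\mu(S):=\sum_{h\in H}\mu_h(S)$. Call $S$ *dense* if $\operatorname{ex}(S)\ge1$ and $\mu(S)>4\operatorname{ex}(S)^p-1$.

The set $W$ is dense, because $|W|\ge k$ and $\mu(W)=|H|$. Let $Z$ be an inclusion-minimal dense set, and put $x:=\operatorname{ex}(Z)$. Among the relays with $\mu_h(Z)>0$, let $h^*$ be the last and let $J$ consist of the others. Item 1 holds by this choice.

*Proof of item 2.* Let $a\in R_{h^*}$. We claim that $\mu(Z)-\mu(Z\setminus\{a\})>3$. If $x=1$, then $\mu(Z)>3$ and $\mu(Z\setminus\{a\})=0$. If $x\ge2$, then minimality shows that the difference exceeds $4x^p-4(x-1)^p\ge4$.

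Suppose that no relay of $J$ marks $a$. Removing $a$ lowers $\mu_{h^*}$ by at most one. It lowers $\mu_h$ by at most $1/(\sigma+1)$ for each $h\in J$ with $a\in X_h$, and it changes no other term. So there are more than $2(\sigma+1)$ such relays. □

Minimality also gives an expansion property.

**Lemma 4.** *Let $A,S\subseteq Z$ with $1\le|A|\le x-1$ and $|S|\ge k$. Suppose that $X_h\cap Z\subseteq S$ holds for all but at most $\rho$ of the relays $h\in J$ with $X_h\cap A\ne\emptyset$. Then*
$$\operatorname{ex}(S)^p\ge(|A|-\rho/4)\,x^{1/t}.$$

*Proof.* This is clear if $S=Z$, so suppose that $S\ne Z$. Set aside $h^*$ and the exceptional relays. For every other $h\in J$, the set $X_h\cap Z$ lies inside $Z\setminus A$ or inside $S$, and $h$ contributes as much to $\mu$ there as it does in $Z$. Neither $Z\setminus A$ nor $S$ is dense, and both have positive excess. Therefore
$$4x^p-1<\mu(Z)\le\big(4(x-|A|)^p-1\big)+\big(4\operatorname{ex}(S)^p-1\big)+\rho+1.$$
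The claim follows because $x^p-(x-|A|)^p\ge|A|\,x^{1/t}$ and $x\ge1$. □

### 3.3 Growing a Ball Against a Fractional Cut

*Proof of item 3.* It suffices to consider sets $P,Q\subseteq Z$ of size exactly $k$. Suppose that a weighting $y$ shows that they are not $k$-linked by $J$. We work in the part of the incidence graph induced by $Z\cup J$.

*Step 1: two searches.* For a node $z$ and $0\le i\le K$, let $\delta_i^P(z)$ be the least weight of a walk from $P$ to $z$ through at most $i$ relays. The final node $z$ counts toward neither the weight nor the number of relays, and the value is infinite if no such walk exists. Define $\delta_i^Q(z)$ in the same way. Joining two walks at $z$ gives
$$\delta_i^P(z)+y_z+\delta_j^Q(z)\ge1.\tag{2}$$
This holds for terminals when $i,j\le K$, and for relays when $i,j<K$.

Choose $\theta$ uniformly from $(0,1)$. In round $i$ of the *search from $P$*, a node $z$ is:

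- *reached* if $\delta_i^P(z)<\theta$;
- *passed* if $\delta_i^P(z)+y_z<\theta$;
- *blocked* if it is reached but not passed.

The *search from $Q$* is defined with $\delta_i^Q$ and $1-\theta$. By (2), a terminal passed by one search is never reached by the other.

*Select* the search from $P$ if the set of terminals it reaches in round $K$ has excess at most $x/2$. Otherwise, select the search from $Q$. The values of $\theta$ that select $P$ form an initial segment of $(0,1)$.

In round $i$ of the selected search, let $S_i$ be the set of reached terminals and $A_i$ the set of passed terminals. Let $\rho_i$ be the number of blocked relays and $e_i$ the total number of blocked nodes. Put
$$v_i:=\operatorname{ex}(S_i),\qquad\beta_i:=|A_i|-\rho_i/4,\qquad\eta:=1/(t+1).$$
Then $1=v_0\le v_1\le\dots\le v_K$, and
$$\beta_i\ge|S_i|-e_i=v_i+k-1-e_i.\tag{3}$$

*Step 2: few nodes are blocked on average.* We claim that
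$$\mathbb E[e_i]\le k-1\qquad(0\le i<K).\tag{4}$$
It suffices to show that the selected search blocks each node $z$ in round $i$ with probability at most $y_z$. If this never happens when $P$ is selected, then the relevant values of $\theta$ lie in an interval of length $y_z$.

Otherwise, it happens for some $\theta_0$ that selects $P$. Every such value lies in the interval $(\delta_i^P(z),\,\delta_i^P(z)+y_z]$. A value $\theta$ that selects $Q$ and blocks $z$ satisfies $\theta>\theta_0$. By (2), it also satisfies $\theta<1-\delta_i^Q(z)\le\delta_i^P(z)+y_z$. So it lies in the same interval, which proves (4).

*Step 3: growth in one round.* We claim that, for every $\theta$ and every $i<K$ with $\beta_i>0$,
$$v_{i+1}\ge\beta_i\,(x/\beta_i)^\eta\qquad\text{and}\qquad\beta_i\le x/2.\tag{5}$$
The set $A_i$ avoids the $k$ starting terminals of the other search, so $1\le|A_i|\le x-1$. Every relay adjacent to $A_i$ is reached in round $i$. Unless it is blocked, all of its terminals in $Z$ lie in $S_{i+1}$. Lemma 4 now gives the first inequality, and in particular $v_{i+1}\ge\beta_i$.

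If $P$ is selected, it follows that $\beta_i\le v_K\le x/2$. If $Q$ is selected, then $A_i$ avoids a subset of $Z$ whose excess is greater than $x/2$, so $|A_i|<x/2$. This proves (5).

By (5), we have $v_{i+1}\ge2^\eta\beta_i$, and this is trivially true when $\beta_i\le0$. Together with (3) and (4), it yields
$$\mathbb E[v_{i+1}]\ge2^\eta\,\mathbb E[v_i]\qquad(0\le i<K).\tag{6}$$

*Step 4: fixing the radius.* Let $d:=|A_0|$. The other $k-d$ starting terminals are blocked in every round. Hence $e_i':=e_i-(k-d)$ is nonnegative, and (4) gives $\mathbb E[e_i']\le\mathbb E[d]-1$. Thus $w:=1+\sum_{i<K}e_i'$ satisfies $\mathbb E[w]\le K\,\mathbb E[d]$. Moreover, $v_1\ge\beta_0=d-e_0'/4$, so $\mathbb E[v_1]\ge\frac34\mathbb E[d]$.

Let $M:=6(t+1)$ and $i_0:=1+\lceil(t+1)\log_2(8(t+1)K)\rceil$. By (1),
$$K-1-i_0>2(t+1)\ln\log_2n>0.\tag{7}$$
Iterating (6) gives $\mathbb E[v_{i_0}]\ge MK\,\mathbb E[d]\ge M\,\mathbb E[w]$. We may therefore fix a value of $\theta$ for which $v_{i_0}\ge Mw$.

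*Step 5: the contradiction.* For $i_0\le i<K$, inequality (3) gives
$$\beta_i\ge v_i+d-1-e_i'\ge v_i-w\ge(1-1/M)\,v_i\ge1.$$
With (5), this places $\ell_i:=\ln(x/\beta_i)$ between $\ln2$ and $\ln n$. For $i_0\le i\le K-2$, the same two bounds give
$$\ell_{i+1}\le(1-\eta)\ell_i+\frac2M=(1-\eta)\ell_i+\frac\eta3\le\Big(1-\frac\eta2\Big)\ell_i,$$
where the last step uses $\ell_i\ge\ln2>2/3$. By (7),
$$\ell_{K-1}\le e^{-\eta(K-1-i_0)/2}\ln n<\ln2.$$
This contradiction proves item 3, and with it Lemma 3. □

## 4 The Construction for General Graphs

In this section, we prove the following theorem. It makes no assumption on the connectivity of $G$.

**Theorem 3.** *Given an $r$-tuple dominating set $T$ and an integer $1\le t\le\lceil\log_2n\rceil$, one can find in deterministic polynomial time an $(r,O(t\log\log n))$-proxy for $T$ of size $O(|T|^{1+1/t}\log(r+1))$.*

The first phase enlarges $T$ to a set $W$ that provides a detour for every edge of $G-W$. The second phase provides detours for the vertices of $G-W$. Only the second phase exchanges failures. We keep the parameters $p$ and $K$ from Section 3.

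### 4.1 Detours for Edges

Here the terminals are the vertices of $T$, and a relay is an edge of $G-T$. Each $u\notin T$ has at least $r$ neighbors in $T$.

**ChooseEdges**$(G,T,r)$:

1. let $H$ be the empty list;
2. for each edge $h=\{u,v\}$ of $G-T$ do
   - if $h$ is disjoint from all edges in $H$, and $N(u)\cap T$ and $N(v)\cap T$ are not $r$-linked by $H$, then append $h$ to $H$ with $X_h=R_h=(N(u)\cup N(v))\cap T$;
3. return the set $W$ consisting of $T$ and the ends of the edges in $H$.

**Lemma 5.** *The set $W$ has at most $9|T|^p$ vertices. For every edge $\{u,v\}$ of $G-W$ and every $F\subseteq V$ with $|F|<r$, the graph $G[W\setminus F]$ has a path of length at most $6K$ from a neighbor of $u$ to a neighbor of $v$.*

*Proof.* Suppose that $|H|>4|T|^p$, and apply Lemma 3 with $k=r$ and $\sigma=0$. Write $h^*=\{u,v\}$. By item 1, both $N(u)\cap T$ and $N(v)\cap T$ lie in $Z$. By item 3, they are $r$-linked by earlier relays, so $h^*$ would not have been appended. Hence $|W|\le|T|+8|T|^p$.

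An edge of $G-W$ is disjoint from all edges in $H$, so it was rejected because its two neighborhoods were $r$-linked. The relays are pairwise disjoint and avoid $T$. Each vertex of $F$ therefore destroys at most one node of the incidence graph, and a short path survives. Crossing one of its relays takes at most three hops in $G[W\setminus F]$. □

### 4.2 Detours for Vertices

Now the terminals are the vertices of $W$. A relay is a vertex $v\notin W$, with $X_v:=N(v)\cap W$. Note that $|X_v|\ge r$. Each chosen relay marks two terminals. If it fails, we will treat these two terminals as having failed too.

Fix an integer $0\le\sigma<r$ and a list $H$ of chosen relays. For distinct terminals $a$ and $b$, form a weighted bipartite graph as follows.

- The left side has a copy of each $h\in H$ with $a\in X_h$. Its weight is $2\sigma+1$ if $a\in R_h$, and one otherwise.
- The right side is defined in the same way, using $b$.
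- A left copy of $h$ is adjacent to a right copy of $h'$ if $X_h$ and $X_{h'}$ are $(r-\sigma)$-linked by $H$. We allow $h=h'$.

Call the pair $\{a,b\}$ *secure* if every vertex cover of this graph has weight greater than $2\sigma$. Since the graph is bipartite, this can be tested in polynomial time.

The next procedure takes a set $U\subseteq V\setminus W$ of available vertices.

**ChooseLayer**$(G,W,U,r,\sigma)$:

1. let $H$ be the empty list;
2. for each $v\in U$ do
   - if some pair $\{a,b\}\subseteq X_v$ is not secure, then append $v$ to $H$ with $R_v=\{a,b\}$ for one such pair;
3. return $H$.

**Lemma 6.** *The list $H$ has at most $4|W|^p$ members. Suppose that $F\subseteq V$ satisfies*
$$|F\cap H|\le\sigma\qquad\text{and}\qquad|F\cap(W\cup H)|<r-\sigma,$$
*and let $R:=\bigcup_{h\in F\cap H}R_h$. Then, for every $v\in U\setminus H$, any two vertices of $X_v\setminus(F\cup R)$ are at distance at most $4K+4$ in $G[(W\cup H)\setminus F]$.*

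*Proof.* Suppose that $|H|>4|W|^p$, and apply Lemma 3 with $k=r-\sigma$. Write $R_{h^*}=\{a,b\}$, and consider the bipartite graph for this pair just before $h^*$ was appended. By items 1 and 3, the copies of relays from $J$ form a complete bipartite subgraph. By item 2, each side of this subgraph has weight greater than $2\sigma$. Every vertex cover contains one of these two sides. So $\{a,b\}$ was secure, a contradiction.

Now let $v\in U\setminus H$, and let $a,b\in X_v\setminus(F\cup R)$ be distinct. This pair was secure when $v$ was examined. No relay in $F$ marks $a$ or $b$, so the copies of relays in $F$ have total weight at most $2\sigma$. They are therefore not a vertex cover.

Hence there are $h,h'\in H\setminus F$ with $a\in X_h$ and $b\in X_{h'}$ such that $X_h$ and $X_{h'}$ are $(r-\sigma)$-linked. Some short $X_h$-$X_{h'}$ path avoids $F$. It is a path in $G[W\cup H]$ with at most $4K$ edges. Its ends are joined to $a$ through $h$ and to $b$ through $h'$, which adds at most four hops. □

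### 4.3 Combining the Layers

Adding the marked terminals makes the failure set larger, which Definition 3 does not permit. To compensate, we build several disjoint layers. For a given failure set, we route through a suitable layer and forgive all failures in the layers after it.

**BuildProxy**$(G,T,r)$:

1. $W\leftarrow$ ChooseEdges$(G,T,r)$, $D\leftarrow W$, $c_1\leftarrow r-1$, and $j\leftarrow1$;
2. while $c_j\ge0$ do
   - $\sigma_j\leftarrow\lfloor c_j/3\rfloor$;
   - $H_j\leftarrow$ ChooseLayer$(G,W,V\setminus D,r,\sigma_j)$;
   - $D\leftarrow D\cup H_j$, $c_{j+1}\leftarrow c_j-\sigma_j-1$, and $j\leftarrow j+1$;
3. return $D$.

The terminal set $W$ is the same for every layer. Since $c_{j+1}<2c_j/3$, the number $L$ of layers is at most $2+\log_{3/2}r$.

**Lemma 7.** *For every $F\subseteq D$ with $|F|<r$, there is an index $j\le L$ such that*
$$|F\cap H_j|\le\sigma_j\qquad\text{and}\qquad|F\cap(H_{j+1}\cup\dots\cup H_L)|\ge2\sigma_j.$$

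*Proof.* Suppose not, and let $\tau_j:=|F\cap(H_j\cup\dots\cup H_L)|$. We show by induction that $\tau_j\le c_j$. This is true for $j=1$. If the first condition fails at $j$, then $\tau_{j+1}\le\tau_j-\sigma_j-1\le c_{j+1}$. If the second fails, then $\tau_{j+1}\le2\sigma_j-1\le c_{j+1}$, because $c_j\ge3\sigma_j$. We conclude that $0=\tau_{L+1}\le c_{L+1}<0$, which is absurd. □

*Proof of Theorem 3.* We show that BuildProxy returns an $(r,10K+4)$-proxy. Let $F\subseteq D$ with $|F|<r$, and take $j$ from Lemma 7. Define
$$R:=\bigcup_{h\in F\cap H_j}R_h,\qquad F':=\big(F\setminus(H_{j+1}\cup\dots\cup H_L)\big)\cup R.$$
We have removed at least $2\sigma_j$ vertices from $F$ and added at most $2\sigma_j$. Thus $|F'|\le|F|$, and clearly $F\cap W\subseteq F'$. Also,
$$|F\cap(W\cup H_j)|\le r-1-2\sigma_j<r-\sigma_j,$$
so Lemma 6 applies to $H_j$ and $F$.

For a vertex $z$ of $G-F'$, let $B(z):=\{z\}$ if $z\in W$, and let $B(z):=X_z\setminus F'$ otherwise. Each $B(z)$ is a nonempty subset of $W\setminus F$. We make two claims about distances in $G[D\setminus F]$.

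*Any two vertices of $B(z)$ are at distance at most $4K+4$.* This is trivial if $z\in W$. If $z\in H_1\cup\dots\cup H_j$, then $z\notin F'$ implies $z\notin F$, and we can route through $z$. Otherwise, $z$ was available to layer $j$ and was not chosen by it, so Lemma 6 applies.

*If $\{z,z'\}$ is an edge of $G-F'$, then some vertex of $B(z)$ is within distance $6K$ of some vertex of $B(z')$.* If both ends lie in $W$, use the edge itself. If exactly one does, then that end lies in both sets. If neither does, apply Lemma 5 with the failure set $F'$, and note that $W\setminus F'\subseteq D\setminus F$.

Now let $a,b\in T\setminus F'$ be connected in $G-F'$. Applying the two claims alternately along a shortest path gives
$$\operatorname{dist}_{G[D\setminus F]}(a,b)\le(10K+4)\operatorname{dist}_{G-F'}(a,b).$$

By Lemmas 5 and 6,
$$|D|\le|W|+4L|W|^p=O\big(|T|^{p^2}\log(r+1)\big).$$
Since $p^2\le1+3/t$, running the construction with $3t$ in place of $t$ gives the stated size. The algorithm solves polynomially many linear programs and bipartite vertex cover problems, so it runs in polynomial time. □

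*Proof of Theorem 1 and Corollary 1.* Theorem 1 follows from Theorem 3 and Lemma 2.

For a feasible instance, Lemma 1 gives $\operatorname{diam}_r(G)\le s$ and $\gamma_r(G)\le\mathrm{OPT}$. The greedy algorithm finds an $r$-tuple dominating set of size at most $(1+\ln n)\gamma_r(G)$ (Klasing and Laforest, 2004). Apply Theorem 1 to this set with $t=\lceil\log_2n\rceil$, for which $|T|^{1/t}\le2$. □

**Remark 1.** The algorithm never uses $s$ and never computes a fault diameter. Its output also degrades gracefully. An $(r,\lambda)$-proxy is an $(r',\lambda)$-proxy for every $r'\le r$. So, after fewer than $r'$ failures, the latency is at most $\lambda\operatorname{diam}_{r'}(G)+2$.

### 4.4 The Limits of Proxies

The usual girth obstruction for spanners also applies to proxies.

**Proposition 2.** *Suppose that some graph has $N$ vertices, $m$ edges and girth $g$. Then, for every $r$, there is a graph with an $r$-tuple dominating set $T$ of size $rN$ for which every $(r,\lambda)$-proxy with $\lambda<g-1$ has at least $2rm$ vertices.*

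*Proof.* Replace each vertex $i$ by an $r$-clique $C_i$, and let $T$ be the union of these cliques. Replace each edge $\{i,j\}$ by $r$ disjoint new edges. Each new edge has one end adjacent to all of $C_i$ and the other adjacent to all of $C_j$.

Suppose that a proxy $D$ contains both ends of fewer than $r$ of the new edges for $\{i,j\}$. Let $F$ contain one end of each of these. In $G[D\setminus F]$, the cliques $C_i$ and $C_j$ are at distance at least $3(g-1)$. However, any $F'$ with $|F'|<r$ spares a vertex of $C_i$, a vertex of $C_j$, and one new edge between them. These two vertices are at distance three in $G-F'$, so $\lambda\ge g-1$. □

There are $N$-vertex graphs of degree $d\ge3$ and girth $\Omega(\log N/\log d)$ (Erdős and Sachs, 1963). Hence, for fixed $r$, the stretch in Theorem 3 is optimal up to a factor $O(\log\log n)$. This lower bound concerns proxies only. It does not show that the latency in Theorem 1 is nearly optimal.

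## 5 The Construction for Unit Disk Graphs

In a unit disk graph, the vertices are points in the plane, and two are adjacent when their Euclidean distance is at most one. Here the exchange of failures can be read off from König's theorem.

*Proof of Theorem 2.* Partition the plane into half-open squares of side $1/\sqrt2$. Call the vertex set of a nonempty square a *cell*. Each cell is a clique, and all its neighbors lie in the $5\times5$ block of squares centered on it. Each such block contains at least $r$ vertices of $T$, and each vertex lies in at most 25 blocks. So the number $q$ of cells satisfies $rq\le25|T|$.

*Construction.* For each of the at most $12q$ pairs of cells that are joined by an edge, greedily grow a matching between them until it is maximal or has $r$ edges. Let $W$ consist of $T$ and the ends of these matchings. Then $|W|\le|T|+24rq\le601|T|$.

Next, for each cell $C$, consider the bipartite graph formed by the edges between $C\setminus W$ and $W\setminus C$. Compute a maximum matching $M_C$ and a minimum vertex cover $Y_C$ of it. By König's theorem, $Y_C$ consists of exactly one end of each edge of $M_C$. Let $D$ consist of $W$ and the ends of all the matchings $M_C$. Each vertex of $W$ is matched in at most 24 of them, so $|D|\le25|W|=O(|T|)$.

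*The exchange.* Let $F\subseteq D$ with $|F|<r$. Each $h\in F\setminus W$ lies on an edge of $M_C$, where $C$ is its own cell. Replace $h$ by the end of that edge that belongs to $Y_C$. This gives a set $F'$ with $|F'|\le|F|$ and $F\cap W\subseteq F'$.

We claim that, if an edge $\{u,v\}$ of $G-F'$ joins two different cells, then some edge of $G[D\setminus F]$ joins the same two cells. There are three cases.

1. If $u,v\in W$, then the edge itself will do.
2. If $u,v\notin W$, then the greedy matching between the two cells is not maximal. So it has $r$ edges, and one of them avoids $F$.
3. Suppose that $u\in W$ and $v\in C\setminus W$. Some $z\in\{u,v\}$ lies in $Y_C$. Let $h\in C\setminus W$ lie on the edge of $M_C$ that contains $z$. Since $z\notin F'$, we have $h\notin F$. Either $z=v$, in which case $h=v$, or $z=u$, in which case $h$ is matched to $u$. In both cases, $\{u,h\}$ is an edge of $G[D\setminus F]$.

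Any two vertices of $T\setminus F'$ are joined in $G-F'$ by a path with at most $s$ edges. Replace each of its edges between different cells as in the claim, and use at most one hop during each visit to a cell. This gives a walk of length at most $2s+1$ in $G[D\setminus F]$. As in Lemma 2, one more hop at each end serves every pair of vertices. So $D$ is an $r$-robust latency-$(2s+3)$ CDS.

*Choosing $T$.* Finding a minimum $r$-tuple dominating set amounts to covering each of $n$ points $r$ times by given disks, each used at most once. Chekuri et al. (2012) give a randomized polynomial-time $O(1)$-approximation for multicovering points by halfspaces in $\mathbb R^3$, with arbitrary demands. The standard lifting map turns disks into halfspaces. With Lemma 1, this provides a set $T$ of expected size $O(\mathrm{OPT})$. □

## 6 Conclusion

In an undirected network with hop-based distances, two quantities describe a good fault-tolerant backbone up to polylogarithmic factors. Its size is governed by the $r$-tuple domination number, and its latency by the fault diameter. Such a backbone can be built in polynomial time for any number of failures. In unit disk graphs, both factors are constant.

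We leave two quantitative questions open. Can the factor $\log(r+1)$ be removed from Theorem 1? And can latency $O(s)$ be achieved in general graphs with a backbone of size $\gamma_r(G)\operatorname{polylog}n$? By Proposition 2, proxies alone cannot achieve the latter.

Our proofs do not cover vertex costs, weighted delays or directed edges. They charge the backbone to a dominating set and treat a detour through a dominator as two extra hops, so these extensions would need different arguments.
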